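\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\lfm}{\ell_{\mathrm{FM}}}
\newcommand{\lnll}{\ell_{\mathrm{NLL}}}
\newcommand{\Lent}{\mathcal{L}_{\mathrm{ENT}}}
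\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\title{Behavior Regularization Without an Adversary:\\
What a One-Stage Loss Can and Cannot Impose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few-step generative policies have no tractable density, so offline reinforcement learning (RL) usually regularizes them with a surrogate loss or an adversary. We ask which divergences can be imposed exactly by minimizing one loss, averaged over single data points, jointly over the policy and unrestricted auxiliary networks. For policies given by an arbitrary network with Gaussian output noise, we answer this completely among $f$-divergences: $D_f$ can be imposed if and only if $f(t)+K\log t$ is concave for some $K$. Six network calls per data point then suffice, in every dimension and with no Lipschitz assumption. The Jensen--Shannon divergence qualifies. Reverse KL, $\chi^2$, Hellinger and total variation do not, and neither do the 1- and 2-Wasserstein distances. We then write offline RL as a single minimization with no critic, rollout, stop-gradient or inner maximization. Suppose that the reward and initial law are known, and that a finite class $\Mcal$ of generators contains the data distribution and the dynamics. Then every near-minimizer competes with all policies of concentrability at most $C$, up to its optimization error and a return gap of $O(\sqrt{C\log|\Mcal|/((1-\gamma)^3n)})$. These results concern the objective; we do not show that gradient methods find its minimum.
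\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) trains a policy from a fixed dataset. A standard approach maximizes estimated return minus a regularizer $R(\pi,\beta)$, which measures how far the policy $\pi$ is from the behavior $\beta$ that produced the data \citep{brac}. When the policy is a generative model that maps noise to an action in a few steps, neither $\pi$ nor $\beta$ has a density that can be evaluated, and most choices of $R$ cannot be computed directly.

One remedy is to estimate $R$ with a discriminator \citep{gan,fgan,brac}. Training then becomes a game, and a weak discriminator \emph{under}estimates $R$, which is the unsafe direction. Another is to train a behavior model and distill from it \citep{fql}. SORL, due to Espinosa-Dice et al.\ \citep{sorl}, takes a simpler route. It trains a shortcut model \citep{shortcut} in one stage, on the sum of a $Q$ loss, a flow matching loss and a self-consistency loss. Its authors ask whether this regularizes the policy, and they bound the 2-Wasserstein distance to the data by the last two losses.

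That bound grows exponentially with the Lipschitz constant of the network, and it is one-sided. It shows that a very small loss forces imitation. In RL, however, the $Q$ loss is supposed to move the policy away from the data. To know what is learned, we need to know the price of each such move.

In this paper, we determine which $f$-divergences can be that price. The construction rests on two observations. First, flow matching can be run on the \emph{latent} of a generator, conditioned on its output, and its optimal value then measures entropy. Second, many divergences equal a multiple of forward KL \emph{minus} another divergence. The minus sign turns the discriminator from an opponent into one more network that minimizes the same loss. Throughout, policies are arbitrary networks followed by Gaussian noise, and infima range over unrestricted auxiliary networks. Our contributions are as follows.
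\begin{enumerate}
\item \textbf{The negative log-likelihood of any such policy is the infimum of a loss that makes three network calls} (Theorem~\ref{thm:nll}). Poor auxiliary networks can only overestimate it.
\item \textbf{An $f$-divergence can be imposed by a one-stage loss if and only if $f(t)+K\log t$ is concave for some $K$} (Theorem~\ref{thm:main}). The negative half covers every loss that averages over single data points, whatever its cost. No such loss imposes $W_1$, $W_2$ or $W_2^2$ exactly either.
\item \textbf{Offline RL under single-policy concentrability reduces to one minimization} whose number of network calls per example does not grow with the horizon (Theorem~\ref{thm:rl}). This assumes a known reward and initial law, and a finite generator class containing the data distribution and dynamics. The dependence on coverage, horizon and sample size is that of the tabular minimax rate.
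\end{enumerate}

\section{Background}

\paragraph{Markov Decision Process.}
States $x$ and actions $a$ lie in Euclidean spaces. The transition kernel is $P$, the reward is $r(x,a)\in[0,1]$, the initial law is $\mu$, the discount is $\gamma$, and $H=1/(1-\gamma)$. A stationary policy $\pi$ has value function $V^\pi\in[0,H]$ and normalized state-action occupancy $\rho^\pi$. Its normalized return is $J(\pi)=(1-\gamma)\EE_\mu V^\pi=\EE_{\rho^\pi}r$.

\paragraph{Generators.}
A \emph{network} is any Borel map with at most linear growth. A \emph{scale network} is a Borel function with values in a compact subset of $(0,\infty)$. We write $\Nor$ for the standard Gaussian law or density in the relevant dimension. A \emph{one-block generator} on $\RR^p$ outputs
\[
w=G(z)+\sigma(z)\,\xi,\qquad (z,\xi)\sim\Nor,\quad z\in\RR^k,
\]
where $G$ is a network and $\sigma$ is a scale network. Evaluating $(G,\sigma)$ counts as one call. For example, $G$ may be a shortcut sampler, and $\sigma$ may be arbitrarily small. A \emph{conditional} generator has an extra input, such as a state. A general \emph{generator} produces $w$ in finitely many such blocks, each conditioned on the earlier ones. The density $p(w\mid z)$ given all latents is an explicit product of Gaussians, and for some constant $c_0$,
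\begin{equation}\label{eq:growth}
-c_0\le-\log p(w\mid z)\le c_0\,(1+\|w\|^2+\|z\|^2).
\end{equation}
The density $\pi(w)=\EE_z\,p(w\mid z)$ is positive and bounded, but intractable. Until Section~\ref{sec:mdp}, the reader may think of $w$ as the action at a fixed state.

\paragraph{Divergences.}
Let $\Bcal$ be the set of laws on $\RR^p$ with a bounded density and a finite second moment. It contains all generators, and each $\beta\in\Bcal$ has finite differential entropy $h(\beta)$. For convex $f:(0,\infty)\to\RR$ with $f(1)=0$, let
\[
D_f(\pi\|\beta)=\int_{\beta>0}\beta\,f(\pi/\beta)+f'(\infty)\,\pi(\{\beta=0\}).
\]
Forward KL is $\KL(\beta\|\pi)$, and reverse KL is $\KL(\pi\|\beta)$. The Jensen--Shannon divergence is $\JS(\pi,\beta)=\frac12\KL(\pi\|\frac{\pi+\beta}2)+\frac12\KL(\beta\|\frac{\pi+\beta}2)$. It satisfies $\TV^2/2\le\JS\le\TV$. We write $\Hel^2(\pi,\beta)=\int(\sqrt\pi-\sqrt\beta)^2$.

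\section{A One-Stage Loss for Implicit Policies}

\paragraph{Motivation.}
A loss that is minimized over auxiliary networks is an upper bound on its own infimum. We therefore need upper bounds on a divergence that are cheap and can be made tight. The evidence bound \citep{vae} is tight only for an expressive encoder, whose entropy is again intractable. We handle that entropy with flow matching. The loss has three components.

\paragraph{(1) Latent Flow Matching.}
Let $\zeta\sim\Nor$, and let $Y$ be a random vector that may depend on $\zeta$. Draw fresh $\omega\sim\Nor$ and $\theta\sim\mathrm{Unif}[0,\bar\theta]$, where $\bar\theta<\pi/2$ is trainable. Set
\[
y_\theta=\zeta\sin\theta+\omega\cos\theta,\qquad
\dot y_\theta=\zeta\cos\theta-\omega\sin\theta .
\]
For a drift network $u$, define
\[
\lfm(\zeta;Y)=\bar\theta\,\tan\theta\,\big(\|u(y_\theta,\theta,Y)-\dot y_\theta\|^2-\|\dot y_\theta\|^2\big).
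\]
This flow is never simulated. Only the value of its loss is used.

\paragraph{(2) Likelihood and Entropy.}
Given a data point $w$, an encoder network $A$ and a trainable $s>0$ propose the latent $z=A(w,\zeta)+s\xi$, with $(\zeta,\xi)\sim\Nor$ on $\RR^k\times\RR^k$. Define
\begin{equation}\label{eq:nll}
\lnll^\pi(w)=\EE\Big[
\underbrace{-\log p(w\mid z)}_{\texttt{Reconstruction}}
+\underbrace{\tfrac12\|z\|^2-\tfrac12\|\xi\|^2-k\log s}_{\texttt{Prior}}
+\underbrace{\lfm(\zeta;(w,z))}_{\texttt{Latent Flow}}\Big],
\end{equation}
where the expectation is over the internal noise. With $(z,w)$ drawn from the generator itself, and with a separate drift network, define
\[
\Lent^\pi=\EE\big[\log p(w\mid z)+\lfm(z;w)\big].
\]

\paragraph{(3) Ratio Correction.}
Suppose that $g(t):=-f(t)-K\log t$ is convex for some $K>0$. Then $g$ is differentiable, since $f$ and $g$ are convex and their sum is smooth. For a scale network $\varphi$, define
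\begin{equation}\label{eq:lf}
\ell_f^\pi(w)=K\,\lnll^\pi(w)-\EE_{w'\sim\pi}\,g'(\varphi(w'))-g(\varphi(w))+\varphi(w)\,g'(\varphi(w)).
\end{equation}
We call $(A,s,u,\bar\theta,\varphi)$ the \emph{auxiliaries}. They and the policy all descend the same loss. Algorithm~\ref{alg} gives an unbiased estimate of it.

\begin{algorithm}[t]
\caption{One Sample of the Regularizer for a One-Block Policy}\label{alg}
\DontPrintSemicolon
\KwIn{Data point $w$}
Draw independent $\zeta,\xi,\omega,z',\xi'\sim\Nor$ and $\theta\sim\mathrm{Unif}[0,\bar\theta]$\;
$z\gets A(w,\zeta)+s\xi$ \tcp*[r]{call 1}
$\ell\gets-\log p(w\mid z)+\frac12\|z\|^2-\frac12\|\xi\|^2-k\log s$ \tcp*[r]{call 2}
$\ell\gets\ell+\lfm(\zeta;(w,z))$ \tcp*[r]{call 3}
$w'\gets G(z')+\sigma(z')\xi'$ \tcp*[r]{call 4}
$t\gets\varphi(w)$, \ $t'\gets\varphi(w')$ \tcp*[r]{calls 5, 6}
\KwRet $K\ell-g'(t')-g(t)+t\,g'(t)$
\end{algorithm}

\section{Theoretical Analysis: Exact Regularization}

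This section answers the question:
\begin{center}
\textit{Which regularizers can be imposed by minimizing a single loss?}
\end{center}

\begin{theorem}[Likelihood and Entropy by Minimization]\label{thm:nll}
Let $\pi$ be a generator. For all auxiliaries and every $w$, we have $\lnll^\pi(w)\ge-\log\pi(w)$. For every law $\beta$ with a finite second moment,
\[
\inf\,\EE_{\beta}\,\lnll^\pi=-\EE_\beta\log\pi
\qquad\text{and}\qquad
\inf\,\Lent^\pi=-h(\pi),
\]
where the infima are over all auxiliaries.
\end{theorem}

To state a converse, we must cover all conceivable losses. The next definition keeps only two features: the loss is an average over single data points, and everything is minimized.

\begin{definition}[Trainable Regularizer]\label{def}
A functional $R(\pi,\beta)$ is \emph{trainable} if there are a function $c:\Bcal\to\RR$ and, for each generator $\pi$, a set $\Lambda_\pi$ of Borel functions of one data point, such that
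\[
\inf_{\ell\in\Lambda_\pi}\EE_{w\sim\beta}\,\ell(w)=R(\pi,\beta)+c(\beta)
\qquad\text{for all generators $\pi$ and all $\beta\in\Bcal$.}
\]
The expectations are required to exist in $(-\infty,\infty]$.
\end{definition}

Here $\Lambda_\pi$ collects the losses of all parameter settings that induce the policy $\pi$, averaged over internal noise. The offset $c$ does not depend on the policy, so it does not affect training. Behavioral cloning losses, evidence bounds, and SORL's flow matching and self-consistency losses are all averages of this kind.

\begin{theorem}[Characterization of Trainable Regularizers]\label{thm:main}
Fix any dimension $p\ge1$ and any convex $f:(0,\infty)\to\RR$ with $f(1)=0$.
\begin{enumerate}
\item[(a)] If $f(t)+K\log t$ is concave for some $K>0$, then for all generators $\pi$ and all $\beta\in\Bcal$,
\[
\inf_{\text{auxiliaries}}\EE_\beta\,\ell_f^\pi=
\underbrace{D_f(\pi\|\beta)}_{\textnormal{\texttt{Regularizer}}}+
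\underbrace{K\,h(\beta)}_{\textnormal{\texttt{Offset}}}.
\]
\item[(b)] If there is no such $K$, then $D_f$ is not trainable.
\item[(c)] None of $W_1$, $W_2$ and $W_2^2$ is trainable.
\item[(d)] For reverse KL, no family of nonnegative losses satisfies Definition~\ref{def} even up to a uniform additive error of $1/30$.
\end{enumerate}
\end{theorem}

For smooth $f$ the criterion reads $\sup_t t^2f''(t)<\infty$. Table~\ref{tab} lists examples.

\begin{table}[t]
\centering
\caption{\textbf{The Criterion on Common Divergences.}}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Divergence & $t^2f''(t)$ & Trainable\\
\midrule
Forward KL & $1$ & yes, $K=1$\\
Jensen--Shannon & $t/(2+2t)$ & yes, $K=1/2$\\
Coverage divergence $D_C$ (Section~\ref{sec:actor}) & $C\cdot\mathbf 1\{t>C\}$ & yes, $K=C$\\
Squared Hellinger & $\sqrt t/2$ & no\\
Reverse KL & $t$ & no\\
$\chi^2(\pi\|\beta)$ & $2t^2$ & no\\
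Total variation & point mass at $t=1$ & no\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why Forward KL Is the Boundary.}
An infimum of averages is concave in $\beta$, while an $f$-divergence is convex in $\beta$. The offset must cancel this convexity for all policies at once. A policy can create curvature $t^2f''(t)$ on any small region it likes, so the offset needs that much curvature on every region. This is possible only if $t^2f''(t)$ is bounded, and then a multiple of the entropy works.

\paragraph{Relation to Wasserstein Regularization.}
Part (c) does not contradict the theorem of \citep{sorl}, which is an inequality for Lipschitz networks. It shows that no redesign of the losses turns that inequality into an identity for all policies.

\paragraph{Size of the Auxiliaries.}
Restricting the auxiliaries preserves the inequality $\ge$ in part (a), so limited capacity errs toward more regularization. The latent flow also need not be large.

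\begin{proposition}[Explicit Latent Flow]\label{prop:size}
Suppose that $A(w,\cdot)$ is a $C^1$ diffeomorphism for each $w$, and that its Jacobian and inverse Jacobian are uniformly bounded. There is a drift $u$, computed from one inversion of $A(w,\cdot)$, one Jacobian and $O(k^3)$ further real operations, such that
\[
\lim_{s\to0}\ \lim_{\bar\theta\to\pi/2}\lnll^\pi(w)=-\log\pi(w)+\KL\big(\mathrm{Law}(A(w,\zeta))\,\|\,p(z\mid w)\big).
\]
\end{proposition}

For instance, consider a diffusion policy with $C^1$ Lipschitz steps. Let $A$ run the forward noising process and read off the noises that would reproduce this path in reverse. This map is a composition of an invertible affine map and a triangular one, and it is inverted by running the sampler. The limit is then the usual diffusion bound. A distilled one-step network can replace the sampler, and only the reconstruction term changes.

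\section{Theoretical Analysis: From Regularization to Return}

The regularizers favored by offline RL theory, such as $\chi^2$ \citep{zhan,chipo}, fall on the wrong side of Theorem~\ref{thm:main}. This raises a second question:
\begin{center}
\textit{Are the trainable regularizers strong enough for offline RL?}
\end{center}

\subsection{The Actor Step}\label{sec:actor}
For $C\ge1$, let $f_C(t)=(t-C-C\log(t/C))\,\mathbf 1\{t>C\}$, and write $D_C=D_{f_C}$. The derivative of $f_C(t)+C\log t$ is $\max\{C/t,1\}$, so $D_C$ is trainable with $K=C$. Since $f_C'(t)=(1-C/t)_+$,
\begin{equation}\label{eq:cov}
\tfrac12\int(\pi-2C\beta)_+\ \le\ D_C(\pi\|\beta)\ \le\ \int(\pi-C\beta)_+ .
\end{equation}

\begin{corollary}[One Step Matches Best-of-$N$]\label{cor}
Fix a state, a behavior law $\beta\in\Bcal$, a critic $Q$ and true values $Q^\circ$, both with range in $[0,1]$. Suppose that $\pi$ and its auxiliaries minimize $-\EE_\pi Q+2\,\EE_\beta\,\ell^\pi_{f_C}$ to within $\eopt$, over all one-block generators and all auxiliaries. Then every law $\pi^\star\le C\beta$ satisfies
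\[
\EE_\pi Q^\circ\ \ge\ \EE_{\pi^\star}Q^\circ-3\sqrt{C\,\EE_\beta(Q-Q^\circ)^2}-\eopt .
\]
\end{corollary}

With $C=N$, the comparator may be best-of-$N$ sampling from $\beta$ with the true values as verifier. The critic needs to be accurate only on the data.

\subsection{The Whole Problem}\label{sec:mdp}
The same tools remove the critic. When $\beta$ is itself a generator, we can cancel the offset:
\begin{equation}\label{eq:pair}
\Lcal_f(\pi\|\beta):=\EE_\beta\,\ell_f^\pi+K\Lent^\beta
\qquad\text{satisfies}\qquad
\inf_{\text{auxiliaries}}\Lcal_f(\pi\|\beta)=D_f(\pi\|\beta),
\end{equation}
by Theorems~\ref{thm:nll} and~\ref{thm:main}(a). So a loss can check that two generators agree in law. We use this to impose self-consistency across \emph{environment} steps.

\begin{assum}[Realizable Data Model]\label{assum}
The reward $r$ is known, and $\mu$ is a known one-block generator. The data $w_i=(x_i,a_i,x_i')$, $i\le n$, are i.i.d.\ from $\nu\otimes P$, meaning that $(x_i,a_i)\sim\nu$ and $x_i'\sim P(\cdot\mid x_i,a_i)$. We are given a finite class $\Mcal\ni(\nu,P)$ of pairs $(\hat\nu,\hat P)$, where $\hat\nu$ is a generator and $\hat P$ is a conditional one-block generator.
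\end{assum}

The variables $\Theta$ consist of a model $(\hat\nu,\hat P)\in\Mcal$, a conditional one-block policy $\pi$, a one-block state generator $d$, and separate auxiliaries for each term below. Only the model is restricted. Put
\[
\rho=d\otimes\pi,\qquad d^+=(1-\gamma)\mu+\gamma\,\rho\hat P,
\]
where $\rho\hat P$ is the law of the modeled next state. Both are generators; for $d^+$, move the mixture choice and the intermediate noises into the latent. The equation $d=d^+$ says that $d$ is the state occupancy of $\pi$ in the model. For $\alpha>0$, define
\begin{equation}\label{eq:obj}
\Lcal(\Theta)=
\underbrace{-\EE_\rho\,r}_{\texttt{Reward}}
+\underbrace{\frac{HC}{\alpha n}\sum_{i=1}^n\lnll^{\hat\nu\otimes\hat P}(w_i)}_{\texttt{Data Fit}}
+\underbrace{4H\,\Lcal_{f_C}(\rho\|\hat\nu)}_{\texttt{Coverage}}
+\underbrace{\frac{H^2}{\alpha}\,\Lcal_{\JS}(d^+\|d)}_{\texttt{Self-Consistency}} .
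\end{equation}
An unbiased estimate of $\Lcal$ needs one transition and a constant number of calls to each network.

\begin{theorem}[Offline RL as One Minimization]\label{thm:rl}
Let Assumption~\ref{assum} hold. Fix $C\ge1$ and $\delta\in(0,1)$, and set $\alpha=\sqrt{HC\log(|\Mcal|/\delta)/n}$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] There is a number $c_n$, not depending on $\Theta$, such that every $\Theta$ satisfies
\[
J(\pi)\ge c_n-\Lcal(\Theta)-126\,\alpha .
\]
\item[(b)] If $\Lcal(\Theta)\le\inf\Lcal+\eopt$, then for every stationary policy $\pi^\star$ whose actions have densities,
\[
J(\pi^\star)-J(\pi)\le
\underbrace{126\sqrt{\frac{C\log(|\Mcal|/\delta)}{(1-\gamma)\,n}}}_{\textnormal{\texttt{Statistical Error}}}
+\underbrace{\frac4{1-\gamma}\int(\rho^{\pi^\star}-C\nu)_+}_{\textnormal{\texttt{Uncovered Mass}}}
+\ \eopt .
\]
\end{enumerate}
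\end{theorem}

\paragraph{The Loss Bounds the Return.}
Part (a) holds for every architecture and at every iterate of training. Lowering the loss raises a valid lower bound on the true return by the same amount. The offset $c_n$ is unknown, but it is common to all runs on the same data with the same $C$ and $\alpha$. A max-min objective has no such property unless its inner problem is solved.

\paragraph{Statistical Error.}
If $\rho^{\pi^\star}\le C\nu$, the uncovered mass vanishes. In unnormalized return, the statistical error is $O(\sqrt{C\log(|\Mcal|/\delta)/((1-\gamma)^3n)})$. This has the same dependence on $C$, $\gamma$ and $n$ as the tabular minimax rate \citep{rashid,li}. The sizes of the policy and the auxiliaries do not enter.

\section{Related Work}

\paragraph{Generative Policies.}
Diffusion-QL \citep{dql}, FQL \citep{fql} and SORL \citep{sorl} add a generative or distillation loss to a $Q$ loss. The last two interpret it through Wasserstein upper bounds. Recent analyses of stop-gradient training show that it recovers the flow map in function space \citep{shen,nath}. These concern exact imitation, whereas we identify the cost of departing from the data. Pauline et al.\ \citep{pauline} train one-step samplers to be invariant under a Markov kernel, using a stop-gradient. Our self-consistency term has the same aim and is an ordinary loss.

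\paragraph{Distribution Matching Without an Adversary.}
The closest work is by Cho et al.\ \citep{cho} and Gong et al.\ \citep{gong}, who minimize upper bounds on the Jensen--Shannon divergence using invertible flows and variational autoencoders. Their bounds rely on models with tractable densities. Zhang et al.\ \citep{zhangf} bound $f$-divergences from above in a joint latent space. Theorem~\ref{thm:nll} combines two known ideas: the auxiliary-variable entropy bound \citep{agakov,hvm}, and the expression of information through denoising errors \citep{gsv,kong,minde}. The ratio correction is the variational formula of \citep{nwj} with its sign reversed, and concavity of the optimal expected loss is classical \citep{savage}. To our knowledge, the characterization in Theorem~\ref{thm:main} is new.

\paragraph{Offline RL Under Partial Coverage.}
Guarantees with general function classes typically solve a max-min or saddle-point problem \citep{xie,uehara,zhan}. Density-based methods instead iterate over Bellman or occupancy updates \citep{liu,forc}. Wang et al.\ \citep{wang} obtain sharp horizon dependence for pessimistic planning over a likelihood version space. Our variance argument follows theirs and that of \citep{azar}. Unlike us, they need no model of $\nu$. What Theorem~\ref{thm:rl} adds is the form of the objective: it reaches this rate by one minimization over implicit models, with no pessimistic inner problem.

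\section{Discussion}

A one-stage loss can impose exactly those $f$-divergences whose curvature is dominated by a multiple of that of forward KL. This excludes most familiar regularizers, but it includes one that suffices for offline RL under single-policy coverage. Two questions remain: when gradient methods minimize these losses, and whether a single minimization can achieve Theorem~\ref{thm:rl} without modeling the data distribution.

\appendix

\section{Limitations}
The objectives are nonconvex, and we give no optimization guarantee, no bound on gradient variance and no experiments. Tightness uses unrestricted auxiliaries. Proposition~\ref{prop:size} bounds their size only for the likelihood term, and only when an invertible encoder is available. The impossibility results do not cover losses that couple several data points, frozen teachers, or stop-gradient updates that minimize no loss. Apart from part (d), they concern exact representation. Theorem~\ref{thm:rl} needs a realizable model of $\nu$ as well as of $P$, both with a Gaussian noise component, and it takes $C$ as an input.

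\section{Proofs}

We use four standard facts.
\begin{enumerate}
\item[(F1)] \emph{I-MMSE} \citep{gsv}. If $X$ has a finite second moment and $\omega\sim\Nor$ is independent, then $I(X;\sqrt\tau X+\omega)=\frac12\int_0^\tau\EE\|X-\EE[X\mid\sqrt{\tau'}X+\omega]\|^2\,d\tau'$.
\item[(F2)] \emph{Randomization.} Every Borel kernel $q_w$ on a Euclidean space is the law of $T(w,\zeta)$ for some Borel $T$ and $\zeta\sim\Nor$.
\item[(F3)] A finite, concave, upper semicontinuous function on an open convex subset of a Banach space is continuous.
\item[(F4)] \emph{Schwarz's criterion.} A continuous function $\chi$ on an open interval is concave if, at every $y$,
\[
\overline D^2\chi(y):=\limsup_{e\to0}\frac{\chi(y+e)+\chi(y-e)-2\chi(y)}{e^2}\le0 .
\]
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:nll}}

\paragraph{Proof Sketch.}
The optimal latent flow loss is a negative mutual information. This turns Equation~\ref{eq:nll} into an evidence bound, which we make tight by approximating the posterior.

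\begin{lemma}[Latent Flow Matching Measures Information]\label{lem:info}
If $\zeta\sim\Nor$ and $Y$ has a finite second moment, then $\inf_{u,\bar\theta}\EE\,\lfm(\zeta;Y)=-I(\zeta;Y)$.
\end{lemma}

\begin{proof}
Let $m(\theta)=\EE\|\EE[\dot y_\theta\mid y_\theta,Y]\|^2$. Bounded Borel functions are dense in $L^2$, so for fixed $\bar\theta$ the infimum over $u$ is $-\int_0^{\bar\theta}m(\theta)\tan\theta\,d\theta$.

The vectors $y_\theta$ and $\dot y_\theta$ are independent standard Gaussians, and $\zeta=y_\theta\sin\theta+\dot y_\theta\cos\theta$. So knowing $Y$ lowers the mean squared error of estimating $\zeta$ from $y_\theta$ by $m(\theta)\cos^2\theta$. The signal-to-noise ratio is $\tau=\tan^2\theta$, and $\frac12d\tau=\tan\theta\,d\theta/\cos^2\theta$. Apply (F1) with and without conditioning on $Y$:
\[
\int_0^{\bar\theta}m(\theta)\tan\theta\,d\theta=I(\zeta;y_{\bar\theta})-I(\zeta;y_{\bar\theta}\mid Y)=I(y_{\bar\theta};Y).
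\]
The last step uses that $Y\to\zeta\to y_{\bar\theta}$ is a Markov chain. By data processing, $I(y_{\bar\theta};Y)\le I(\zeta;Y)$. As $\bar\theta\to\pi/2$ we have $y_{\bar\theta}\to\zeta$, so lower semicontinuity of mutual information gives $I(y_{\bar\theta};Y)\to I(\zeta;Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nll}]
\emph{Entropy.} By Lemma~\ref{lem:info}, $\inf\Lent^\pi=-h(w\mid z)-I(z;w)=-h(\pi)$.

\emph{Lower bound.} Write $U(w,z)=-\log p(w\mid z)$. For a law $q$ of the latent, let
\begin{equation}\label{eq:F}
F_w(q):=\EE_qU(w,z)+\KL(q\|\Nor)=-\log\pi(w)+\KL(q\|p(z\mid w)).
\end{equation}
Fix $w$, and let $q_w$ be the law of $z=A(w,\zeta)+s\xi$. The prior term in Equation~\ref{eq:nll} equals $\log(q_w(z\mid\zeta)/\Nor(z))$. Its mean is $\KL(q_w\|\Nor)+I(\zeta;z)$, and both summands are finite. Lemma~\ref{lem:info} gives $\lnll^\pi(w)\ge F_w(q_w)\ge-\log\pi(w)$.

\emph{Tightness.} Let $w\sim\beta$. Since $\zeta$ is independent of $w$, we have $I(\zeta;(w,z))=I(\zeta;z\mid w)$. By Lemma~\ref{lem:info}, for fixed $(A,s)$,
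\[
\inf_{u,\bar\theta}\EE_\beta\,\lnll^\pi=\EE_\beta F_w(q_w).
\]
For $L\ge1$, put $\pi_L(w)=\EE_{z\sim\Nor}[p(w\mid z)\mathbf 1\{\|z\|\le L\}]$. For $\|w\|\le L$, let $q^\star_w$ have density
\[
\psi_w(z)=p(w\mid z)\,\mathbf 1\{\|z\|\le L\}/\pi_L(w)
\]
with respect to $\Nor$. Then $F_w(q_w^\star)=-\log\pi_L(w)$. By Equation~\ref{eq:growth}, the functions $\psi_w$ are uniformly bounded. By (F2), there is a bounded Borel $T$ with $T(w,\zeta)\sim q^\star_w$. For $\|w\|>L$, set $T(w,\zeta)=\zeta$. For $s<1$, take the network $A=\sqrt{1-s^2}\,T$.

If $\|w\|>L$, then $q_w=\Nor$. Otherwise $q_w$ is the image of $q^\star_w$ under an Ornstein--Uhlenbeck step. That step preserves $\Nor$, so $\KL(q_w\|\Nor)\le\KL(q^\star_w\|\Nor)$. The density $dq_w/d\Nor$ obeys the same bound as $\psi_w$, and it tends to $\psi_w$ in $L^2(\Nor)$ as $s\to0$. Also, $U(w,\cdot)$ is bounded in $L^2(\Nor)$ over $\|w\|\le L$. Bounded convergence gives
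\[
\limsup_{s\to0}\EE_\beta F_w(q_w)\le
\EE_\beta\Big[-\log\pi_L(w)\,\mathbf 1\{\|w\|\le L\}+\EE_{z\sim\Nor}U(w,z)\,\mathbf 1\{\|w\|>L\}\Big].
\]
By Equation~\ref{eq:growth} and $\pi_1\le\pi_L\le\pi$, the integrand is $O(1+\|w\|^2)$ uniformly in $L$. It tends to $-\log\pi(w)$ as $L\to\infty$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof Sketch.}
Part (a) subtracts a variational formula from the likelihood. Part (b) has three steps:
\begin{enumerate}
\item Show that the offset is bounded near a Gaussian.
\item Split a cube into many cells, and use a different policy on each cell to force curvature of the offset there.
\item Perturb all cells together, and add up the curvature.
\end{enumerate}

\begin{proof}[Proof of (a)]
We have $f+g=-K\log t$, so $f'(\infty)=-g'(\infty)$ is finite. The integrands of $D_f$ and $D_g$ are bounded below by integrable functions, by convexity. Hence
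\[
D_f(\pi\|\beta)+D_g(\pi\|\beta)=K\,\KL(\beta\|\pi).
\]
The right side is finite by Equation~\ref{eq:growth}, so both terms on the left are finite.

A convex function lies above its tangents. So for every scale network $\varphi$,
\[
\pi\,g'(\varphi)+\beta\,\big(g(\varphi)-\varphi\,g'(\varphi)\big)\le
\begin{cases}\beta\,g(\pi/\beta)&\text{where }\beta>0,\\ \pi\,g'(\infty)&\text{where }\beta=0.\end{cases}
\]
Let $\varphi_j$ be $\pi/\beta$ clipped to $[1/j,j]$. Along this sequence the left side is integrable and increases to the right side. By monotone convergence, the $\beta$-mean of the last three terms of Equation~\ref{eq:lf} has infimum $-D_g(\pi\|\beta)$. By Theorem~\ref{thm:nll}, the mean of the first term has infimum $K\,\KL(\beta\|\pi)+Kh(\beta)$. The two infima are over separate variables, so they add.
\end{proof}

\paragraph{Test Policies.}
Let $\beta_0=\Nor$ on $\RR^p$. A \emph{test density} is a probability density $\pi=\epsilon_0\beta_0+m$, where $\epsilon_0>0$ and $m\ge0$ is bounded and compactly supported. For $0<s\le1/2$, the mixture $\pi^{(s)}=\epsilon_0\beta_0+m*\mathcal N(0,s^2I)$ is a one-block generator. It tends to $\pi$ in $L^1$ as $s\to0$, and $\pi^{(s)}/\beta_0$ stays in a fixed compact subset of $(0,\infty)$. Since $f$ is Lipschitz on such sets,
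\begin{equation}\label{eq:test}
D_f(\pi^{(s)}\|\beta)\to D_f(\pi\|\beta)<\infty
\qquad\text{whenever }\tfrac12\le\beta/\beta_0\le\tfrac32 .
\end{equation}

Let $b=\beta_0([0,1]^p)$. Split $[0,1]^p$ into cells $S_1,\dots,S_M$ of $\beta_0$-mass $b/M$ each. Let $\chi_i$ equal $+1$ and $-1$ on two halves of $S_i$ of equal mass, and $0$ elsewhere. For $v\in[-\frac12,\frac12]^M$, let
\[
\beta_v=\beta_0\Big(1+\sum_iv_i\chi_i\Big)\in\Bcal .
\]

\begin{proof}[Proof of (b)]
Suppose that $D_f$ is trainable with offset $c$. An infimum of affine functions is concave, so $D_f(\pi\|\cdot)+c$ is concave for every generator $\pi$. By Equation~\ref{eq:test}, this also holds for every test density, on the set where $\frac12\le\beta/\beta_0\le\frac32$.

\emph{Step 1.} Let $X$ be the Banach space of $L^\infty$ functions that vanish off $[0,1]^p$ and have $\beta_0$-mean zero. On the ball $\|\psi\|_\infty<\frac12$ of $X$, consider
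\[
\Phi(\psi)=\inf_{\ell\in\Lambda_{\beta_0}}\EE_{\beta_0(1+\psi)}\,\ell
=D_f(\beta_0\|\beta_0(1+\psi))+c(\beta_0(1+\psi)).
\]
Each $\ell$ either has infinite mean on the whole ball or defines a continuous affine function. So $\Phi$ is finite, concave and upper semicontinuous, and by (F3) it is continuous. The divergence term is bounded on the ball. Hence there are $\eta\in(0,\frac12)$ and $B<\infty$, not depending on $M$, such that
\begin{equation}\label{eq:bdd}
|c(\beta_v)|\le B\qquad\text{whenever }\|v\|_\infty\le\eta .
\end{equation}

\emph{Step 2.} Let $\kappa$ be a smooth probability density supported in $[\frac12,2]$. The function $\tilde f(t)=\int f(t\lambda)\kappa(\lambda)\,d\lambda$ is smooth and convex. Fix $t>0$ and an integer $M\ge4t$. Fix $v\in(-\frac12,\frac12)^M$ and an index $i$. Write $\beta^y$ for $\beta_v$ with $v_i$ replaced by $y$, and let $c_i(y)=c(\beta^y)$.

For each $\lambda\in[\frac12,2]$ there is a test density $\pi_\lambda$ equal to $t\lambda\beta_v$ on $S_i$. Indeed, take $\epsilon_0=\min\{t,1\}/4$. Then $t\lambda\beta_v\ge\epsilon_0\beta_0$, the mass on $S_i$ is at most $\frac12$, and the remaining mass can be placed on a disjoint cube. Up to a term that does not depend on $y$,
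\[
D_f(\pi_\lambda\|\beta^y)=\frac b{2M}\sum_\pm(1\pm y)\,f\Big(t\lambda\,\frac{1\pm v_i}{1\pm y}\Big).
\]
Averaging over $\lambda$ shows that
\[
y\ \mapsto\ c_i(y)+\frac b{2M}\sum_\pm(1\pm y)\,\tilde f\Big(t\,\frac{1\pm v_i}{1\pm y}\Big)
\]
is concave on $(-\frac12,\frac12)$. The second term is smooth, so $c_i$ is continuous. At $y=v_i$, the second term has second derivative
\[
\frac b{2M}\,t^2\tilde f''(t)\Big(\frac1{1+v_i}+\frac1{1-v_i}\Big)\ \ge\ \frac\Gamma M,
\qquad\Gamma:=b\,t^2\tilde f''(t).
\]
Therefore $\overline D^2c_i(v_i)\le-\Gamma/M$. The function $c_i$ does not depend on $v_i$, and $v_i$ was arbitrary. By (F4), $c_i(y)+\Gamma y^2/(2M)$ is concave. In particular,
\begin{equation}\label{eq:drop}
\min\{c_i(\eta),c_i(-\eta)\}\le c_i(0)-\frac{\Gamma\eta^2}{2M},
\end{equation}
whatever the other coordinates of $v$ are.

\emph{Step 3.} Start from $v=0$, and apply Equation~\ref{eq:drop} to each coordinate in turn. This gives $v\in\{\pm\eta\}^M$ with $c(\beta_v)\le c(\beta_0)-\Gamma\eta^2/2$. By Equation~\ref{eq:bdd},
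\[
t^2\tilde f''(t)\le K:=\frac{4B}{b\eta^2}.
\]
This constant depends on neither $t$ nor $\kappa$. So $\tilde f(t)+K\log t$ is concave. Letting $\kappa$ concentrate at $1$ shows that $f(t)+K\log t$ is concave.
\end{proof}

\begin{proof}[Proof of (c)]
Let $R$ be one of the three functionals, and suppose that it is trainable with offset $c$. Let $U_0$ and $U_1$ be uniform on two unit cubes at distance $1$, and put $\bar\beta_y=(1-y)U_0+yU_1$. For $y_0\in(0,1)$, the generators $\bar\beta_{y_0}*\mathcal N(0,s^2I)$ tend to $\bar\beta_{y_0}$ in $W_2$. So $y\mapsto c(\bar\beta_y)+R(\bar\beta_{y_0},\bar\beta_y)$ is concave on $(0,1)$.

The second term is continuous, vanishes at $y_0$, and is at least $|y-y_0|$. Hence $y\mapsto c(\bar\beta_y)$ is continuous and has $\overline D^2=-\infty$ at every $y_0$. By (F4), $c(\bar\beta_y)+\Gamma y^2$ is concave for every $\Gamma$. This is impossible for a finite function.
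\end{proof}

\begin{proof}[Proof of (d)]
Suppose that such losses exist, with offset $c$. Fix $i$ and the other coordinates of $v\in[-\frac12,\frac12]^M$, and define $\beta^y$ and $c_i$ as above. Take a test density $\pi$ that is proportional to $\beta_0$ on $S_i$ and has mass $\frac12$ there. Then
\[
\KL(\pi\|\beta^{\pm1/2})-\KL(\pi\|\beta^{y=0})=\tfrac14\log\tfrac43 .
\]
The optimal loss of each generator $\pi^{(s)}$ is concave in $y$. Letting $s\to0$ and using Equation~\ref{eq:test} gives
\[
\min\{c_i(\tfrac12),c_i(-\tfrac12)\}\le c_i(0)-\tfrac14\log\tfrac43+\tfrac2{30}\le c_i(0)-0.005 .
\]
So some $v\in\{\pm\frac12\}^M$ has $c(\beta_v)\le c(\beta_0)-0.005M$. But the losses of the policy $\beta_0$ are nonnegative, so $c(\beta_v)\ge-\KL(\beta_0\|\beta_v)-\frac1{30}\ge-\log2-\frac1{30}$. These bounds conflict for large $M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:size}}

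\begin{proof}
We first derive a case of the pointwise I-MMSE identity \citep{kong}. Let $q$ be a nondegenerate Gaussian. Let $q_\theta$ be the density of $y_\theta$ when $\zeta\sim q$, and let $u_q(y,\theta)=\EE_q[\dot y_\theta\mid y_\theta=y]$. This drift is affine in $y$ and costs $O(k^3)$ operations. Put $\Psi_\theta=\log(q_\theta/\Nor)$, so that $\Psi_0=0$. Tweedie's formula and the continuity equation give
\[
\nabla\Psi_\theta=u_q\tan\theta,\qquad
\partial_\theta\Psi_\theta=-\operatorname{div}u_q+\langle y,u_q\rangle-\|u_q\|^2\tan\theta .
\]
Now hold $\zeta$ fixed. Since $\omega=y_\theta\cos\theta-\dot y_\theta\sin\theta$, Gaussian integration by parts gives $\EE_\omega\operatorname{div}u_q=\EE_\omega\langle y_\theta-\dot y_\theta\tan\theta,\,u_q\rangle$. Therefore
\[
\frac d{d\theta}\,\EE_\omega\Psi_\theta(y_\theta)=\tan\theta\;\EE_\omega\big[2\langle u_q,\dot y_\theta\rangle-\|u_q\|^2\big].
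\]
So the mean of $\lfm$ over $(\theta,\omega)$ with drift $u_q$ is $-\EE_\omega\Psi_{\bar\theta}(y_{\bar\theta})$. It tends to $-\log(q/\Nor)(\zeta)$ as $\bar\theta\to\pi/2$.

Given $(w,z)$, let $\hat\zeta$ solve $A(w,\hat\zeta)=z$, and let $\hat B$ be the Jacobian of $A(w,\cdot)$ at $\hat\zeta$. Use the drift of $q=\mathcal N(\hat\zeta,s^2(\hat B^\top\hat B)^{-1})$. The Jacobian bounds make it a network and justify dominated convergence. Thus
\[
\lim_{\bar\theta\to\pi/2}\lnll^\pi(w)=\EE\Big[U(w,z)+\frac{\|z\|^2-\|\zeta\|^2}2-\log|\det\hat B|
+\frac{\|\hat B(\hat\zeta-\zeta)\|^2}{2s^2}-\frac{\|\xi\|^2}2\Big].
\]
As $s\to0$, the vector $\hat B(\hat\zeta-\zeta)/s$ tends to $\xi$ and is $O(\|\xi\|)$, so the last two terms cancel. The log-determinant converges boundedly. The law of $z$ tends to that of $A(w,\zeta)$ in total variation, with bounded fourth moments, so the remaining terms converge too. By change of variables, the limit is $F_w(\mathrm{Law}(A(w,\zeta)))$. Equation~\ref{eq:F} gives the claim.
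\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{lemma}[Generators Are Dense]\label{lem:dense}
If $q(\cdot\mid x)$ has a density for each $x$, there are conditional one-block generators $q_j$ with $\TV(q_j(\cdot\mid x),q(\cdot\mid x))\to0$ for each $x$.
\end{lemma}

\begin{proof}
Take $T(x,z)\sim q(\cdot\mid x)$ from (F2), and set $G_j=T\,\mathbf 1\{\|T\|\le j\}$ and $\sigma_j=1/j$. The truncation acts with vanishing probability, and Gaussian smoothings of a density converge to it in $L^1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Approximate $\pi^\star$ by Lemma~\ref{lem:dense}. Theorem~\ref{thm:main}(a) and Equation~\ref{eq:cov} give
\[
\EE_\pi Q-2D_C(\pi\|\beta)\ge\EE_{\pi^\star}Q-\eopt .
\]
Let $e^2=\EE_\beta(Q-Q^\circ)^2$. Split $\pi$ into $\min\{\pi,2C\beta\}$ and a remainder of mass at most $2D_C(\pi\|\beta)$. By Cauchy--Schwarz,
\[
\EE_\pi(Q-Q^\circ)\le\sqrt{2C}\,e+2D_C(\pi\|\beta),\qquad
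\EE_{\pi^\star}(Q^\circ-Q)\le\sqrt C\,e .
\]
Combine the three inequalities, and use $1+\sqrt2\le3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rl}}

\paragraph{Proof Sketch.}
We bound the gap between the claimed reward $\EE_\rho r$ and the true return by three divergences. The three penalties of Equation~\ref{eq:obj} dominate these divergences, which gives (a). Plugging in the true model and the comparator gives (b).

\begin{lemma}[Claimed Versus True Return]\label{lem:gap}
Let $\mathfrak h=\Hel(\nu\otimes P,\hat\nu\otimes\hat P)$. For every $\Theta$,
\[
\EE_\rho r-J(\pi)\le3H\sqrt{\JS(d^+,d)}+4H\,D_C(\rho\|\hat\nu)+22\sqrt{HC}\;\mathfrak h .
\]
\end{lemma}

\begin{proof}
Let $V=V^\pi$ and $Q=r+\gamma PV$ be the true value functions. Define
\[
\epsilon=\TV(d,d^+),\qquad\Delta=|\hat PV-PV|,\qquad
Z=\gamma\,\EE_\rho\Delta,\qquad S=\gamma\,\EE_\rho\Var_{\hat P}(V).
\]

\emph{Step 1: the gap.} We have $\EE_dV=\EE_\rho[r+\gamma PV]$ and $\EE_{d^+}V=J(\pi)+\gamma\EE_\rho\hat PV$. Subtracting gives
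\begin{equation}\label{eq:gap}
\EE_\rho r-J(\pi)\le H\epsilon+Z .
\end{equation}

\emph{Step 2: total variance.} By the definition of $d^+$ and Jensen's inequality,
\[
\gamma\,\EE_\rho\hat P(V^2)\le\EE_{d^+}V^2\le\EE_dV^2+H^2\epsilon\le\EE_\rho Q^2+H^2\epsilon .
\]
Also, $Q-\gamma\hat PV\le1+\gamma\Delta$ and $0\le Q+\gamma\hat PV\le2H$. Since $\gamma\ge\gamma^2$,
\begin{equation}\label{eq:var}
S\le H^2\epsilon+\EE_\rho\big[Q^2-(\gamma\hat PV)^2\big]\le H^2\epsilon+2H(1+Z).
\end{equation}

\emph{Step 3: model error.} Let $e(x,a)=\Hel^2(P(\cdot\mid x,a),\hat P(\cdot\mid x,a))$. Integrate $V-\hat PV$ against
\[
P-\hat P=2\sqrt{\hat P}\,\big(\sqrt P-\sqrt{\hat P}\big)+\big(\sqrt P-\sqrt{\hat P}\big)^2 .
\]
Cauchy--Schwarz gives $\Delta\le2\sqrt{e\,\Var_{\hat P}(V)}+He$.

Let $\rho_0=\min\{\rho,2C\hat\nu\}$ and $\mathcal E=\int\rho_0\,e$, and abbreviate $D_C=D_C(\rho\|\hat\nu)$. By Equation~\ref{eq:cov}, $\rho-\rho_0$ has mass at most $2D_C$. Using $\Delta\le H$ on that part,
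\[
Z\le2HD_C+2\sqrt{\mathcal ES}+H\mathcal E .
\]
By Equation~\ref{eq:var} and $2\sqrt{xy}\le4x+y/4$,
\[
2\sqrt{\mathcal ES}\le2\sqrt{2H\mathcal E}+4H\mathcal E+\tfrac14(H\epsilon+2Z).
\]
Solve for $Z$ and substitute into Equation~\ref{eq:gap}:
\[
\EE_\rho r-J(\pi)\le\tfrac32H\epsilon+4HD_C+4\sqrt{2H\mathcal E}+10H\mathcal E .
\]
We may replace the last two terms by $7.5\sqrt{H\mathcal E}$. If $H\mathcal E\le1/32$, this is an upper bound on them. Otherwise it exceeds $1$, while the left side is at most $1$.

\emph{Step 4: joint error.} By the triangle inequality and data processing,
\[
\sqrt{\EE_{\hat\nu}e}=\Hel(\hat\nu\otimes P,\hat\nu\otimes\hat P)\le\Hel(\hat\nu,\nu)+\mathfrak h\le2\mathfrak h .
\]
So $\mathcal E\le8C\mathfrak h^2$. Finally, $\epsilon\le\sqrt{2\,\JS(d^+,d)}$ and $7.5\sqrt8\le22$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
\emph{Part (a).} Let $q$ and $\hat q$ be the densities of $\nu\otimes P$ and $\hat\nu\otimes\hat P$. We have
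\[
\EE\prod_{i=1}^n\sqrt{\hat q(w_i)/q(w_i)}=(1-\mathfrak h^2/2)^n\le e^{-n\mathfrak h^2/2}.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ every model in $\Mcal$ satisfies
\begin{equation}\label{eq:mle}
\mathfrak h^2\le\frac1n\sum_{i=1}^n\log\frac{q(w_i)}{\hat q(w_i)}+\frac{2\log(|\Mcal|/\delta)}n .
\end{equation}
Set $c_n=-\frac{HC}{\alpha n}\sum_i\log q(w_i)$. The inequality in Theorem~\ref{thm:nll} holds at each data point, so it holds for auxiliaries fitted to the data. Together with Equations~\ref{eq:pair} and~\ref{eq:mle} and the choice of $\alpha$, it gives
\[
\Lcal(\Theta)-c_n\ge-\EE_\rho r+\frac{HC}\alpha\,\mathfrak h^2-2\alpha+4H\,D_C(\rho\|\hat\nu)+\frac{H^2}\alpha\,\JS(d^+,d).
\]
By the AM--GM inequality,
\[
22\sqrt{HC}\,\mathfrak h\le\frac{HC}\alpha\,\mathfrak h^2+121\alpha,\qquad
3H\sqrt{\JS}\le\frac{H^2}\alpha\,\JS+\frac94\alpha .
\]
Lemma~\ref{lem:gap} now gives $\Lcal(\Theta)-c_n\ge-J(\pi)-126\alpha$.

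\emph{Part (b).} Let $d^\star$ be the state occupancy of $\pi^\star$. It has a density, because $\mu$ and $P$ do. Take the true model $(\nu,P)$. By Lemma~\ref{lem:dense} and dominated convergence, there are generators $d_j$ and $\pi_j$ such that $d_j\to d^\star$ and $\rho_j=d_j\otimes\pi_j\to\rho^{\pi^\star}$ in total variation.

Since $d^\star=(1-\gamma)\mu+\gamma\rho^{\pi^\star}P$, also $d_j^+\to d^\star$. Hence $\JS(d_j^+,d_j)\to0$ and $\EE_{\rho_j}r\to J(\pi^\star)$. By Equation~\ref{eq:cov}, $\limsup_jD_C(\rho_j\|\nu)\le\int(\rho^{\pi^\star}-C\nu)_+$. Minimize over the auxiliaries, using Equation~\ref{eq:pair} and Theorem~\ref{thm:nll} with $\beta$ the empirical law of the data. This gives
\[
\inf\Lcal\le c_n-J(\pi^\star)+4H\int(\rho^{\pi^\star}-C\nu)_+ .
\]
Combining this with part (a) proves part (b).
\end{proof}

\end{document}
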